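# A Short Stability Proof for Passivity-based Semi-autonomous Rotational Motion Navigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorem of Terunuma, Nakamura and Hatanaka for a rigid-body network that a human steers through a virtual leader on $SO(3)$. The operator is a passive, time-invariant system with continuous dynamics and a bounded state, and stays idle only when the leader points in the desired direction. If the group's quasi-average attitude starts within a right angle of a constant reference, and the leader stays within that angle, then the average heading converges to the desired one. We apply Rodrigues' formula to the rotation between the group and the leader and obtain two exact scalar equations. The first equation gives forward invariance, and the sum of the two gives dissipation. Nagumo's theorem and the eigenvalue estimates of the original proof are not needed.

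**Keywords:** Semi-autonomous system, Passivity, Attitude synchronization, Invariance principle

## 1. Introduction

Passivity allows one to analyze a human-in-the-loop system without a detailed model of the human. It has served this purpose in bilateral teleoperation (Anderson and Spong (1989)) and in translational multi-robot navigation (Hatanaka et al. (2024)). For rotations, the corresponding tool is the energy $\phi(R)=\frac12\operatorname{tr}(I_3-R)$ used in attitude synchronization (Igarashi et al. (2009), Hatanaka et al. (2015)).

Terunuma et al. (2026a) combined this energy with a virtual leader and with stealthy control (Terunuma et al. (2026b)), which hides the robots' autonomous motion from the operator. They showed that a passive operator drives the average heading to its reference, under the conditions recalled in Section 3. Their proof has two parts. A boundary computation and Nagumo's theorem first confine the group attitude. Two further matrix computations then bound the derivative of the total energy, so that LaSalle's principle can be invoked. Each of the three computations uses a trace–eigenvalue inequality. Later work extends the decoupling property of stealthy control to $SE(3)$ (Terunuma et al. (2026c)), but we know of no other proof of the convergence theorem.

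In this paper, one identity replaces all three computations. We keep the trace functions of Terunuma et al. (2026a) and their idea of adding the two energies. They apply Rodrigues' formula to the error between the group and the reference, whereas we apply it to the error between the group and the leader. The resulting equations resemble those of synchronization on the sphere (Pereira and Dimarogonas (2015)), with an extra nonnegative term. Our final limit argument is the standard integral form of LaSalle's principle (Byrnes and Martin (1995)), which we write out.

This paper makes two contributions.

i) The theorem of Terunuma et al. (2026a) is derived from a single trace identity, with no separate invariance lemma and no matrix estimates.

ii) Their positive definiteness condition on the leader is relaxed to semi-definiteness. The proof thus also covers trajectories that approach the boundary of the admissible region.

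## 2. Scenario and Objective

We use the setting of Terunuma et al. (2026a). For $a\in\mathbb R^3$, let $\hat a$ be the matrix with $\hat ab=a\times b$, and let $\vee$ invert the map $a\mapsto\hat a$. Write $\operatorname{sk}(A)=(A-A^\top)/2$, and let $\mathrm e_1,\mathrm e_2,\mathrm e_3$ be the standard basis.

There are $n$ bodies with attitudes $R_i\in SO(3)$ and headings $d_i=R_i\mathrm e_3$. Their motion and average heading are

$$
\dot R_i=R_i\hat\omega_i,\qquad \omega_i=\omega_{\mathrm ai}+R_i^\top\tilde\omega^s_{\mathrm h},\qquad \bar d=\frac{\sum_i d_i}{\|\sum_i d_i\|},
$$

where the sum is nonzero so that $\bar d$ is defined. The common input $\tilde\omega^s_{\mathrm h}$ carries the operator's command. The autonomous inputs $\omega_{\mathrm ai}$ are stealthy, which means that their total contribution $\sum_i(\partial\bar d/\partial d_i)R_i\hat\omega_{\mathrm ai}\mathrm e_3$ to $\dot{\bar d}$ is zero. A common rotation of all the $d_i$ rotates $\bar d$ in the same way, so

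$$
\dot{\bar d}=\tilde\omega^s_{\mathrm h}\times\bar d. \tag{1}
$$

For a desired unit vector $d_r$, the objective is

$$
\lim_{t\to\infty}\|\bar d-d_r\|=0. \tag{2}
$$

## 3. Stability of the Semi-autonomous Attitude Control Architecture

The quasi-average attitude $\bar R\in SO(3)$ solves $\dot{\bar R}=\hat{\tilde\omega}{}^s_{\mathrm h}\bar R$ with $\bar R(0)\mathrm e_3=\bar d(0)$. Both $\bar R\mathrm e_3$ and $\bar d$ solve the linear equation (1), so they agree at all times. Fix a reference $R_r\in SO(3)$ with $R_r\mathrm e_3=d_r$. The virtual leader obeys $\dot R_l=R_l\hat\omega_l$ and has heading $d_l=R_l\mathrm e_3$. With a gain $k_s>0$, the control law is

$$
\tilde\omega^s_{\mathrm h}=k_s\bar R\operatorname{sk}(\bar R^\top R_l)^\vee,\qquad
\omega_l=k_s\operatorname{sk}(R_l^\top\bar R)^\vee+u,
$$

where $u=R_l^\top\omega^s_{\mathrm h}$ is the operator's raw command $\omega^s_{\mathrm h}$ expressed in the leader's frame.

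Put $P=R_r^\top\bar R$, $Q=R_r^\top R_l$ and $E=P^\top Q$. For constant $R_r$, the system becomes

$$
\dot P=k_sP\operatorname{sk}(E),\qquad \dot Q=k_sQ\operatorname{sk}(E^\top)+Q\hat u, \tag{3}
$$

and (2) says that $P\mathrm e_3\to\mathrm e_3$.

The operator responds to the error $\varepsilon=\operatorname{sk}(Q^\top)^\vee$. Terunuma et al. (2026a) treat the operator as a time-invariant system with an internal state, to which LaSalle's principle applies. We make this explicit by writing

$$
\dot z=f(z,Q),\qquad u=g(z,Q), \tag{4}
$$

with $z\in\mathbb R^m$ and continuous $f,g$. This includes static operators and operators that see $Q$ only through $\varepsilon$. Section 4.2 treats more general state spaces and shows that continuity cannot be omitted.

**Assumption 1.** The operator and the trajectory under consideration satisfy the following.

- (A1) The reference $R_r$ does not vary in time.
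- (A2) $Q+Q^\top$ is positive semi-definite for all $t\ge0$.
- (A3) On any solution of (3), (4) that satisfies (A2), $u\equiv0$ implies $d_l\equiv d_r$, that is, $Q\mathrm e_3\equiv\mathrm e_3$.
- (A4) The state $z$ is bounded.
- (A5) There is $\beta\ge0$ such that $\int_0^\tau\varepsilon^\top u\,dt\ge-\beta$ for all $\tau\ge0$.

Each item follows from the corresponding item of Assumption 1 in Terunuma et al. (2026a). Their second item requires positive definiteness. Their fourth gives a bounded state whenever $\varepsilon$ is bounded, and $\|\varepsilon\|\le1$ always holds.

Let $R$ be a rotation with unit axis $\xi$, and let $c$ be the cosine of its angle. Rodrigues' formula reads

$$
R=cI_3+(1-c)\xi\xi^\top+\operatorname{sk}(R), \tag{5}
$$

where $\xi$ is an arbitrary unit vector if $R=I_3$. Hence $R+R^\top$ is positive semi-definite exactly when $\operatorname{tr}R-1=2c\ge0$, that is, when the angle is at most $\pi/2$. We therefore track the two scalars

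$$
x=\operatorname{tr}P-1,\qquad y=\operatorname{tr}Q-1,
$$

both of which are at most $2$.

**Lemma 1.** *Let $\xi$ be the unit axis of $E$ and $c$ the cosine of its angle. Along (3),*

$$
\dot x=k_s(y-cx+\rho),\qquad \dot y=k_s(x-cy+\rho)+2\varepsilon^\top u, \tag{6}
$$

*where $\rho=\frac12(1-c)\|P\xi-\xi\|^2\ge0$. Both $c$ and $\rho$ are continuous functions of $(P,Q)$.*

*Proof.* Multiply (5) for $R=E$ on the left by $P$ and take the trace. Since $PE=Q$,

$$
\operatorname{tr}\{P\operatorname{sk}(E)\}=(y+1)-c(x+1)-(1-c)\,\xi^\top P\xi=y-cx+\rho .
$$

This gives the equation for $\dot x$. It also shows that $\rho$ is continuous, because $c=(\operatorname{tr}E-1)/2$. Exchanging $P$ and $Q$ replaces $E$ by $E^\top$ and leaves $c$ and $\rho$ unchanged, since $Q\xi=PE\xi=P\xi$. The remaining term of $\dot y$ is $\operatorname{tr}(Q\hat u)=-\operatorname{tr}(\hat\varepsilon\hat u)=2\varepsilon^\top u$. $\square$

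**Theorem 1.** *Let a trajectory of (3), (4) satisfy Assumption 1, and let $P+P^\top$ be positive semi-definite at $t=0$. Then (2) holds.*

*Proof.* We have $x(0)\ge0$, and $y\ge0$ by (A2). The first equation in (6) gives $\dot x\ge-k_scx$, so $x(t)\exp(k_s\int_0^tc\,ds)$ is nondecreasing. Hence $x\ge0$ at all times.

Adding the two equations in (6) gives

$$
\dot x+\dot y=k_sw+2\varepsilon^\top u,\qquad w:=(1-c)\bigl(x+y+\|P\xi-\xi\|^2\bigr)\ge0. \tag{7}
$$

Since $0\le x+y\le4$, integration and (A5) yield $k_s\int_0^\infty w\,dt\le4+2\beta$.

Now take any sequence $t_j\to\infty$. By (A4) and the continuity of $f$ and $g$, the shifted trajectories $(P,Q,z)(t_j+\cdot)$ and their derivatives are uniformly bounded. By the Arzelà–Ascoli theorem, a subsequence converges uniformly on bounded intervals. Passing to the limit in the integrated equations shows that the limit solves (3), (4). On this limit solution, $x,y\ge0$. Also $w\equiv0$ on it, because $w$ is continuous and nonnegative and $\int_{t_j}^\infty w\,dt\to0$ on the original trajectory.

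By the formula for $w$, at each time the limit solution falls into one of two cases.

- If $c=1$, then $E=I_3$ and $Q=P$.
- If $c\ne1$, then $x=y=0$ and $Q\xi=P\xi=\xi$. So $P$ and $Q$ are distinct quarter-turns about the same axis. Thus $Q=P^\top$, and $E=Q^2$ is a half-turn.

In both cases $\operatorname{sk}(E)=0$, so $P$ is constant by (3). The continuous function $Q$ takes values in $\{P,P^\top\}$, so it is constant too. Then (3) forces $u\equiv0$, and (A3) gives $Q\mathrm e_3=\mathrm e_3$. As $P$ equals $Q$ or $Q^\top$, we obtain $P\mathrm e_3=\mathrm e_3$.

On the original trajectory, every sequence $t_j\to\infty$ therefore has a subsequence along which $P(t_j)\mathrm e_3\to\mathrm e_3$. This proves (2). $\square$

## 4. Discussion of the Proof and the Human Model

This section relates the argument to the original one and examines the model (4). Section 3 does not depend on it.

### 4.1 Comparison with the Original Proof

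Lemma 1 of Terunuma et al. (2026a) is the statement $x\ge0$. Here it follows from an integrating factor, because (6) holds on all of $SO(3)\times SO(3)$.

Their total energy is $V=\phi(P)+\phi(Q)+\beta+\int_0^t\varepsilon^\top u\,ds$. In our notation, their two derivative estimates combine to

$$
\dot V\le-\tfrac12k_s(1-c)(x+y).
$$

Equation (7) is the equality $\dot V=-\frac12k_sw$, so those estimates discard exactly $k_s\rho$.

The discarded term matters at the boundary. Even if $y>0$ at every finite time, passing to the limit gives only $y\ge0$. The bound above vanishes for every pair of quarter-turns, whatever their axes, and so gives no information at such a limit. The term $\rho$ forces the axes to coincide, which settles the second case in the proof of Theorem 1.

### 4.2 Human Modeling

The model (4) and condition (A4) were used only to extract a limit solution from the shifted trajectories. This step is also available when the closed loop is a continuous semiflow on a metric space and the trajectory is relatively compact, which is the general setting of LaSalle's principle. One takes a convergent subsequence of the states at the times $t_j$ and follows the semiflow from its limit. The rest of the proof is unchanged.

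Without any continuity, the conclusion can fail. Take the static operator $u=\gamma(\|\varepsilon\|)\varepsilon$, where $\gamma(r)=|r-\frac12|$ for $r\ne\frac12$ and $\gamma(\frac12)=1$. It is time-invariant, bounded and passive, and under (A2) its output vanishes only at $Q=I_3$.

Let $P$ and $Q$ be rotations about $\mathrm e_1$ by angles $a$ and $b$, with $a(0)=b(0)=\pi/3$. As long as $\pi/6<b\le\pi/3$, system (3) reduces to

$$
\dot a=k_s\sin(b-a),\qquad \dot b=k_s\sin(a-b)-\bigl(\sin b-\tfrac12\bigr)\sin b .
$$

This smooth vector field never points out of the square $[\pi/6,\pi/3]^2$. In the square, $\dot b\ge-(k_s+1)(b-\pi/6)$, so $b$ never reaches $\pi/6$. Thus (A1)–(A5) hold, but $a\ge\pi/6$ for all time and (2) fails. The original theorem therefore also needs the regularity implicit in its use of LaSalle's principle.

## 5. Conclusion

We proved the convergence theorem of Terunuma et al. (2026a) from the two scalar equations (6), which come from one application of Rodrigues' formula. The hypotheses are theirs, with the regularity of the operator made explicit and the condition on the leader relaxed to semi-definiteness. The proof still requires a passive operator who keeps the leader within a right angle of the reference. Passivity-short operators are not covered.
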